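# An Exponential Size Lower Bound, at Any Margin, for Single-Output Resistive Networks with Monotone Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resistive networks are candidates for low-power machine learning hardware. It was recently shown that networks of monotone resistors approximate every monotone, shift-equivariant function on compact sets, using exponentially many nodes in the number of inputs. We prove that no choice of topology and characteristics makes this number polynomial. Our contribution has three parts. First, on any finite set $Z$, the input-output map of an $N$-node network is reproduced *exactly* by a feedforward circuit of $\mathrm{poly}(N,\log|Z|)$ monotone real gates, which depend on the network and on $Z$. Second, some polynomial-time monotone function of $n$ bits therefore requires $2^{n^{1/6-o(1)}}$ nodes, however small the separation between its two classes is allowed to be. Here the inputs are not inverted, and one output potential is compared with a fixed threshold. Third, we prove a converse: for this mode of classification, resistive networks and monotone real circuits have the same size up to polynomials.

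## 1. Introduction

Analog hardware for machine learning lets a physical system compute a prediction by settling to equilibrium. In a resistive network, some potentials are clamped to the input, the others minimize the total co-content, and one of them is read as the output. Such networks can be trained by local rules [1,2], which has drawn attention to the functions they can represent.

Scellier and Mishra [3] proved universal approximation for networks containing amplifiers. Van Waarde, Scellier and Nguyen [1] considered networks built solely from two-terminal resistors with increasing characteristics. They showed that these approximate precisely the continuous functions that are monotone and shift-equivariant. Their construction has one hidden node for each point of a net of the domain, so its size is exponential in the number of inputs.

That construction leaves much of the model unused. Each resistor may have an arbitrary increasing characteristic, currents may span arbitrarily many orders of magnitude, and all nodes may feed back on each other. A classifier, moreover, only has to put its output on the correct side of a threshold. We therefore ask: *can these resources give networks of polynomial size for every efficiently computable monotone target?*

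Our first main contribution is a simulation theorem. On a finite set of inputs, the equilibrium can be replaced exactly by a polynomial-size feedforward circuit whose gates are nondecreasing functions of two real variables. The size bound involves no accuracy, margin or conductance ratio. Lower bounds for such circuits are known [4,5], and they give our second contribution, a negative answer to the question. Our third contribution is the converse simulation.

The closest earlier lower bounds concern feedforward models. Mikulincer and Reichman [9] proved an exponential bound for threshold networks with positive weights. They reduce to monotone Boolean circuits, which can simulate a threshold gate by a theorem of Beimel and Weinreb [10]. Hertrich and Stargalla [11] treat tropical circuits with scalar multiplications. No reduction to Boolean circuits is possible in our setting, as explained after Theorem 3.

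The proof uses the two-player view of monotone computation [12,13], in the form given by Hrubeš and Pudlák [7]. It also borrows proximity between continuous and grid minimizers [14], the skipping of empty scales in flow algorithms [15], isolation by random perturbation [16], and short lists of random seeds [17]. The new parts are the protocols of Sections 5 and 6.

Section 2 fixes the model and Section 3 states the results. Section 4 develops a framework for building circuits. Sections 5 and 6 remove the dependence on current scales and voltage scales, respectively. Section 7 proves the converse, and Section 8 concludes. Facts on flows and the proofs of four lemmas are in the appendices.

## 2. Modeling of networks and circuits

A *network* is a connected graph with $N$ nodes and $B$ branches. It has $n\ge1$ input nodes and an output node $o$ that is not an input. Parallel branches are merged, so $B\le N^2$.

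Each branch gives two opposite *arcs* $e=(w,w')$ and $\bar e=(w',w)$. For potentials $p$, the voltage over $e$ is $v_e(p)=p_w-p_{w'}$. The current along $e$ is $G_e'(v_e)$, where $G_e$ is the co-content of the branch and $G_{\bar e}(v)=G_e(-v)$.

**Assumption 1.** Every $G_e$ is differentiable, coercive and strictly convex.

This covers all networks of [1], at all values of their trainable parameters. When the inputs are clamped to $x\in\mathbb R^n$, the total co-content has a unique minimizer $p(x)$, at which the currents balance at each non-input node [1]. The input-output map is $F(x)=p_o(x)$.

A *monotone real circuit* is an acyclic circuit in which every gate is a nondecreasing real function of at most two inputs or earlier gates.

## 3. The problem of classification in resistive networks

A network *separates* a function $T:\{0,1\}^n\to\{0,1\}$ if $F(x)>F(y)$ whenever $T(x)=1$ and $T(y)=0$. The difference may be arbitrarily small. Our results are the following.

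**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $N$-node network satisfying Assumption 1 and every finite nonempty $Z\subset\mathbb R^n$, some monotone real circuit with at most $(N+\log_2|Z|)^C$ gates agrees with $F$ on $Z$.*

**Theorem 2.** *There are monotone Boolean functions $T_m$ of $n=\binom m2$ variables, computable in polynomial time, such that every network that satisfies Assumption 1 and separates $T_m$ has*
$$N\ge 2^{\Omega((m/\log m)^{1/3})}.$$

**Theorem 3.** *If a nonconstant Boolean function of $n$ variables has a monotone real circuit with $s\ge1$ gates, then it is separated by a network with $O(ns)$ nodes. The co-contents can be taken smooth and coercive, with $G_e''>0$.*

We discuss two consequences before giving proofs. Let $f_m(x)$ be the maximum of $\min_{i\in A}x_i$ over the sets $A$ whose indicator vectors $T_m$ accepts. This function is continuous, monotone and shift-equivariant, so the approximation theorem of [1] applies to it. It can be evaluated in polynomial time, and it equals $T_m$ on $\{0,1\}^n$. By Theorem 2, approximating it on $[0,1]^n$ with error below $1/2$ requires $2^{n^{1/6-o(1)}}$ nodes. This remains true if the output passes through any nondecreasing readout.

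Next, every slice function has a monotone real circuit of linear size [8], while by counting most slice functions need Boolean circuits of exponential size. By Theorem 3, networks with $O(n^2)$ nodes separate such functions. Real gates are thus essential in Theorem 1.

*Proof of Theorem 2, given Theorem 1.* Identify inputs with graphs on $m$ vertices, and let $k=\lfloor\frac18(m/\log m)^{2/3}\rfloor$. Pudlák [4] proved that a monotone real circuit with output $1$ on all $k$-cliques and $0$ on all complete $(k-1)$-partite graphs has $2^{\Omega((m/\log m)^{1/3})}$ gates. Tardos [6] gave a monotone, polynomial-time graph parameter lying between the clique number and the chromatic number. Let $T_m=1$ when this parameter is at least $k$.

If a network separates $T_m$, apply Theorem 1 with $Z=\{0,1\}^n$ and append a threshold gate. The resulting circuit computes $T_m$ with at most $(2N)^C+1$ gates. ∎

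**Remark 1.** The same proof allows each input potential to be any nondecreasing function of one bit. Bias inputs, repeated inputs and non-inverting input amplifiers therefore do not help.

**Remark 2.** Feedback cannot be removed from arbitrary monotone systems. Write a monotone function as a conjunction of clauses $C_1,\dots,C_M$. For $t\in\{0,\dots,M\}$, let $s_i(t)=t+1$ if $t<M$ and $x_i$ occurs in $C_{t+1}$, and let $s_i(t)=t$ otherwise. The map
$$t\mapsto\max\bigl(t,\ \max_i\min(s_i(t),Mx_i)\bigr)$$
uses $O(n)$ monotone gates. Its least fixed point is $M$ exactly when all clauses hold. The proof of Theorem 1 must therefore use more than monotonicity, and it uses both of Kirchhoff's laws.

## 4. The comparison framework

Alice holds $x\in X$ and Bob holds $y\in Y$, where $X$ and $Y$ are finite and nonempty. Put $H=\lceil\log_2(|X|+|Y|)\rceil$. From now on, *polynomial* means $(N+H)^{O(1)}$, with absolute constants. Section 4.1 relates circuits to derivations, and Section 4.2 gives a convenient way to construct derivations.

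### 4.1 Comparisons and derivations

A *comparison* is a set $\{(x,y):a(x)>b(y)\}$, where $a$ and $b$ take values in a totally ordered set. Tuples are ordered lexicographically. The sets $\{a\ge b\}$ and the complements of comparisons are again comparisons. So is the intersection of a comparison with a rectangle $X'\times Y'$: put $a=-\infty$ outside $X'$ and $b=+\infty$ outside $Y'$. Since $X$ and $Y$ are finite, $a$ and $b$ can always be replaced by their ranks in $\{0,\dots,2^H-1\}$.

A *derivation* of a comparison $T$ from a family of *goals* is a sequence of comparisons ending in $T$. Each member must lie in the union of two sets, each of which is an earlier member, a goal, or empty.

**Lemma 4** (after [7]). *Let $X=Y=Z$. If $\{F(x)>F(y)\}$ has a derivation of length $s$ from the goals $\{x_i>y_i\}$, then a monotone real circuit with $s$ gates agrees with $F$ on $Z$.*

*Proof.* Represent all comparisons by real functions, and the last one by $a=b=F$. For each $\{a>b\}$ we build $g$ with $a\le g\le b$ on $Z$. A goal is served by a variable, and the empty set by a constant.

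Suppose $\{a>b\}\subseteq\{a'>b'\}\cup\{a''>b''\}$, with $g'$ and $g''$ already built. Put $g=\Phi(g',g'')$, where
$$\Phi(s',s'')=\max\{a(x):a'(x)\le s',\ a''(x)\le s''\}.$$
An empty maximum is a constant below all values of $a$ and $b$. Then $\Phi$ is nondecreasing and $g\ge a$. Any $x$ admitted in the maximum for $g(y)$ has $a'(x)\le b'(y)$ and $a''(x)\le b''(y)$, hence $a(x)\le b(y)$. Thus $g\le b$. ∎

### 4.2 Searches and moves

A *search* is a sequence of comparisons $\varnothing=U_0,U_1,\dots,U_M=X\times Y$ of polynomial length. An *answer* for a pair $(x,y)$ is any $j$ with $(x,y)\in U_j\setminus U_{j-1}$. A bounded number of searches suffices for each of the following operations.

- **(a)** Test a comparison.
- **(b)** Let a player announce a function of its own input that has polynomially many values.
- **(c)** Given $\sum_j\alpha_j(x)>\sum_j\beta_j(y)$, find $j$ with $\alpha_j(x)>\beta_j(y)$. Here $U_j$ compares partial sums.
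- **(d)** Given one word for each player, find their first difference or learn that they are equal. Here one tests which word is larger and lets $U_j$ compare prefixes.

A *move* from a comparison $T$ is an adaptive procedure with a bounded number of searches. For each complete sequence of answers, the pairs in $T$ consistent with it must lie in a single *target* comparison.

**Lemma 5.** *If there is a move from $T$, then $T$ has a derivation of polynomial length from the targets.*

*Proof.* Say that a derivation holds *within* a set $P$ if its inclusions hold after intersecting with $P$. We first adapt the digit-by-digit argument of [7] to prove:

$(*)$ If $X\times Y$ has a derivation of length $s$ within $P\cap W$, where $W$ is a comparison, then $W$ has a derivation of length at most $3Hs$ within $P$.

Write $W=\{a>b\}$ with ranks $a,b$, and let $W_h=\{\lfloor a/2^h\rfloor>\lfloor b/2^h\rfloor\}$. Then $W_H=\varnothing$ and $W_0=W$. For a comparison $U$, the set
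$$U^{(h)}=W_{h+1}\cup(W_h\cap U)$$
is a lexicographic comparison. Its first coordinate compares the digits above position $h$. Its second is $U$, restricted to the rectangle where digit $h$ is $1$ for Alice and $0$ for Bob.

Replacing each $U$ by $U^{(h)}$ makes the given derivation hold within $P$ and end in $W_h$. For a goal $U$, we insert $U^{(h)}\subseteq W_{h+1}\cup U$. So $W_h$ follows from $W_{h+1}$ in at most $3s$ steps, which proves $(*)$.

Now let $P$ be the set of pairs in $T$ consistent with the answers so far. We show, by induction on the number of remaining searches, that $X\times Y$ has a polynomial derivation within $P$. If none remain, $P$ lies in a target.

Otherwise, we derive the members $U_1,\dots,U_M$ of the next search within $P$, in this order. By induction, $X\times Y$ is derivable within $P\cap U_j\setminus U_{j-1}$. By $(*)$, the complement of $U_{j-1}$ is derivable within $P\cap U_j$. Together with $U_{j-1}$, this gives $X\times Y$ within $P\cap U_j$. A second use of $(*)$ gives $U_j$ within $P$.

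Each search multiplies the length by $O(MH^2)$. A final use of $(*)$ derives $T$. ∎

## 5. On currents of arbitrary magnitude

This section solves a discrete problem. Starting from a node at which they are level, the players must find a level input node or a node at which Alice is higher.

A *flow* assigns numbers $i_e=-i_{\bar e}$ to the arcs. Alice has real capacities $c_e(x)$ and node labels $a_w(x)$, and Bob has $c_e(y)$ and $b_w(y)$. Labels lie in a totally ordered set. Fix $\iota>0$. A flow is *feasible* for a player if $i_e\le c_e$ on all arcs and the net inflow at each non-input node is $\iota$ for Alice, or $-\iota$ for Bob. A node $w$ is *high*, *level* or *low* if $a_w(x)$ is greater than, equal to or less than $b_w(y)$.

**Proposition 6.** *Suppose that each player always has a feasible flow. Suppose also that, for every pair $(x,y)$ and every arc $e$ whose head is level,*
$$c_e(x)=c_e(y)\ \text{ if its tail is level},\qquad c_e(x)\le-c_{\bar e}(y)\ \text{ if its tail is low}.\tag{1}$$
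*Then each comparison $\{a_v\ge b_v\}$ has a polynomial derivation from the goals $\{a_w>b_w\}$, for all nodes $w$, and $\{a_w\ge b_w\}$, for input nodes $w$.*

The hypotheses are unchanged if we exchange the players, reverse the order of the labels, and exchange all data of $e$ and $\bar e$. One player will act as *leader* and the other as *follower*. We describe everything with Alice leading, and use this symmetry when Bob leads.

The idea is to follow the difference of two flows upstream. By (1), this never leads to a low node. Artificial resistances prevent us from going in circles, but they only work at one scale of current. When they fail, the players find evidence of a much larger current and change scale. Each player has few relevant scales, so this happens few times. Sections 5.1 and 5.2 construct the flows, and Section 5.3 gives the protocol.

### 5.1 Scales and depths

Put
$$K=100(N+B),\qquad\kappa=K^{-5},\qquad\rho=K^{-7},\qquad\Gamma=K^{30}.$$
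A *scale* is an integer power of $\Gamma$. Fix a scale $R_0\le\iota$.

The *residual* of an arc is $c_e-i_e$. Let $m_e$ be its maximum over the player's feasible flows. The player's *list* consists of $R_0$ and all larger scales within a factor $\Gamma^3$ of some positive $m_e$, in increasing order. It has at most $K$ entries.

A *seed* assigns to each arc a multiple $\xi_e$ of $\kappa$ in $[1/2,1]$. The *depth* of an arc and the *cost* of a flow at scale $R$ are
$$\delta_e^R=\max\Bigl(0,\ \xi_e-\frac{c_e-i_e}R\Bigr),\qquad\Psi^R=\frac R2\sum_e(\delta_e^R)^2.$$
The marginal cost of pushing flow along $e$ is $V_e^R=\delta_e^R-\delta_{\bar e}^R$. It lies in $[-1,1]$ and is nondecreasing in $i_e$. Let $\bar\delta^R$ be the vector of depths at a minimizer of $\Psi^R$ over the feasible flows.

**Lemma 7.** *Every feasible flow satisfies $\Psi^R-\min\Psi^R\ge\frac R4\|\delta^R-\bar\delta^R\|_2^2$. Moreover, $\bar\delta_e^R\ge\frac12-m_e/R$, and $\bar\delta_e^R>0$ implies $m_e\le KR$.*

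The proofs of this lemma and the next two are in Appendix B.

### 5.2 Working flows

The follower's *working flow* at scale $R$ minimizes $\Psi^R+\rho\Psi^{\Gamma R}$ over the feasible flows.

The leader also has a *source* $u$, which is a non-input node. She adds a *return arc* to $u$ from every other non-input node $w$, carrying $\lambda_w\in[0,J]$, where $J=K^{-6}R$. Along the branches, the net inflow must then be $\iota+\lambda_w$ at $w$ and $\iota-\sum_w\lambda_w$ at $u$. Her working flow minimizes
$$\Psi^R+\rho\Psi^{\Gamma R}-K^3\sum_w\lambda_w.$$

We fix one minimizer for each of these problems, and write $Q_e=V_e^R+\rho V_e^{\Gamma R}$. By Appendix A, there are numbers $z_w$ such that
$$z_w-z_{w'}\le Q_e\quad\text{for every arc }e=(w,w')\text{ with positive residual}.\tag{2}$$
For the follower we take $z_w\in[-2N,0]$. For the leader we take $z_u=0$ and $|z_w|\le NK^3$, and in addition
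$$z_w>-K^3\ \Longrightarrow\ \lambda_w=J.\tag{3}$$

**Lemma 8.** *A working flow at scale $R$ has the following properties.*

1. *$|\delta_e^{\Gamma R}-\bar\delta_e^{\Gamma R}|\le K^{-6}$ for every arc.*
2. *For the follower, $\delta_e^R\ge\bar\delta_e^R-K^{-6}$ for every arc. For the leader, $\delta_e^R\le\bar\delta_e^R+K^{-6}$ for every arc entering $u$.*

A branch is *rigid* in a working flow if $\delta_e^{\Gamma R}=\delta_{\bar e}^{\Gamma R}=0$. By (2), its two ends then have the same value of $z$. A seed is *good* for a player if every non-rigid branch has an arc with $\delta_e^{\Gamma R}\ge\kappa$. This is required in both roles, for all sources, and for all scales $R$ in the player's list.

**Lemma 9.** *There is a sequence of $8H$ seeds, more than half of which are good for any given $x\in X$, and likewise for any given $y\in Y$.*

### 5.3 Proof of Proposition 6

A *position* specifies:

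- a seed from Lemma 9, and the leader;
- an index $k$ in the leader's list and an index $l$ in the follower's list, with scales denoted by $R$ and $S$;
- a source $u$ and a current node $w$;
- multiples $\zeta,\zeta'$ of $K^{-46}$ in $[-K^4,K^4]$, with $\zeta-\zeta'\ge-Kl$;
- unless $k=l=1$, a *witness* arc $f$ entering $u$, and one of the alternatives in (P4) below.

Let $\phi,z$ belong to the leader's working flow at scale $R$, and $\psi,z'$ to the follower's at scale $S$. The position stands for the comparison $(a_w,R)\ge(b_w,S)$, restricted to the rectangle defined by these conditions:

- **(P1)** The seed is good for both players.
- **(P2)** $z_w$ and $z'_w$ round down to $\zeta$ and $\zeta'$.
- **(P3)** The leader has $\bar\delta_f^R\le\kappa/4$.
- **(P4)** Either the follower has $\bar\delta_f^S\ge\kappa/2$, or the ranks of the two labels at the tail of $f$ have specified, different values in a specified binary digit.

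Conditions (P3) and (P4) are omitted when there is no witness.

There are polynomially many positions. From $\{a_v\ge b_v\}$ we reach a goal if $v$ is high or an input. Otherwise, operation (c) finds a seed that is good for both players, and we move to a position with $k=l=1$ and $u=w=v$.

By Lemma 5, it now suffices to give a move from each position whose targets are goals, or positions with a lexicographically larger value of $(k+l,\zeta-\zeta')$. Whenever the move meets a high node or a level input, it stops at the corresponding goal. In particular, we may assume that $w$ is level and $R\ge S$.

**Step 1: aligning the scales.** If the next entry of Bob's list is at most $R$, increase $l$ by one. Condition (P4) persists by Lemma 7, because its first alternative gives $m_f\le KS$. The number $\zeta'$ changes by at most $2N+1\le K$, so we reach a valid position.

Otherwise, either $S=R$, or $S<R$ and Bob's list has no entry in $(S,R]$. In the second case, each of his arcs satisfies
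$$m_e\le S/\Gamma^2\quad\text{or}\quad m_e\ge\Gamma^2R.\tag{4}$$
An arc on which $\psi$ has $\delta_e^{\Gamma S}\ge\kappa$ is of the first kind, since Lemmas 8 and 7 give $m_e\le K\Gamma S\le KR$.

**Step 2: comparing rigid components.** Each player explores the component of $w$ formed by its own rigid branches, breadth first and in a fixed order. For every branch at a visited node, it writes the label of the other end if the branch is rigid, and a special symbol otherwise. The two words are compared by operation (d).

**Step 3: the words differ.** The first difference gives a branch with a level end that is rigid for one of the players. That player becomes the leader. Either the other end is low, or both ends are level and the branch is not rigid for the new follower. We choose a new witness $f'$, in the orientation convention of the new leader.

- If the other end is low, $f'$ points from it to the level end. Operation (d) finds a digit for (P4), and the new follower keeps its scale.
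- If both ends are level, $f'$ is an arc of this branch on which the new follower has depth at least $\kappa$, as provided by (P1).

The head of $f'$ becomes the source and the current node. It remains to choose the scales.

The new leader has $\bar\delta_{f'}^{\Gamma R}\le\kappa/4$. If it was working at scale $R$, this follows from Lemma 8. Otherwise it is Bob, with $S<R$. His feasible flow $\psi$ has residual at least $\Gamma S/2$ on $f'$, so $m_{f'}\ge\Gamma^2R$ by (4), and the depth is zero by Lemma 7.

The new leader moves to the largest scale $R'$ with $\bar\delta_{f'}^{R'}\le\kappa/4$. By Lemma 7, this scale exists and $R'/4\le m_{f'}\le K\Gamma R'$. Thus $R'$ is in its list, and $R'\ge\Gamma R$.

Now consider the new follower when both ends are level. If it is Bob with $S<R$, then $m_{f'}\le S/\Gamma^2$ by Step 1, so (P4) holds at scale $S$. Otherwise it was working at scale $R$, and $\bar\delta_{f'}^{\Gamma R}\ge\kappa/2$ by Lemma 8. It keeps $R$ if (P4) holds there. If not, Lemma 7 gives $R/4\le m_{f'}\le K\Gamma R$, so $\Gamma R$ is in its list, and it moves to $\Gamma R$.

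In all cases the new leader's scale is at least the new follower's, and $k+l$ has increased. The players announce their indices and rounded values. Since now $\zeta=0$ and $\zeta'\le0$, we reach a valid position.

**Step 4: the words agree.** The players have the same component $\mathcal C$, consisting of level non-input nodes. Both $z$ and $z'$ are constant on $\mathcal C$. Every branch touching $\mathcal C$ is rigid for both players or for neither.

We first prove an estimate. If an arc $e=(t,t')$ has level ends and is rigid for neither player, then
$$\phi_e-\psi_e\ge J/K\quad\Longrightarrow\quad(z_t-z'_t)-(z_{t'}-z'_{t'})\ge K^{-45}.\tag{5}$$
By (1), both players have the same capacities on this branch. Hence $\bar e$ has positive residual for Alice, and $e$ has positive residual for Bob. Write $Q$ and $Q'$ for their marginal costs. By (2), the difference in (5) is at least $Q_e(\phi_e)-Q'_e(\psi_e)$. By (P1),
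$$Q_e(\phi_e)-Q_e(\psi_e)\ge\rho\min\Bigl(\kappa,\frac J{K\Gamma R}\Bigr)=K^{-44}.$$

If $S=R$, then $Q'_e=Q_e$ and (5) follows. If $S<R$, one arc of the branch has maximal residual at most $S/\Gamma^2$ for Bob, by Step 1. The residual of the opposite arc under $\psi$ is then within $S/\Gamma^2$ of its maximum. By (4), each of the two residuals is at most $S/\Gamma^2$ or at least $\Gamma R$. Its depths at the four scales $S,\Gamma S,R,\Gamma R$ therefore agree to within $\Gamma^{-2}$. So $|Q_e(\psi_e)-Q'_e(\psi_e)|\le4\Gamma^{-2}$, which again gives (5).

Next we claim that
$$\sum_{e\text{ entering }\mathcal C,\ e\ne f}(\phi_e-\psi_e)\ge J.\tag{6}$$
Suppose first that $u\notin\mathcal C$. We have $z_w\ge-K^2-2N-1$, so $\lambda_w=J$ by (3), and (6) follows from conservation.

Suppose instead that $u\in\mathcal C$. The sum over all entering arcs is at least $2\iota-NJ$. If there is no witness, then $R=R_0\le\iota$ and this suffices. Otherwise, (P3) and Lemma 8 show that Alice's residual on $f$ is at least $R(\xi_f-\kappa/4-K^{-6})$.

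If the tail of $f$ is low, then (1) shows that $\psi_f-\phi_f$ is at least this residual. If the tail is level, the first alternative of (P4) applies. By Lemma 8 and $S\le R$, Bob's residual is then at most $R(\xi_f-\kappa/2+K^{-6})$. In both cases,
$$\psi_f-\phi_f\ge\kappa R/5\ge(N+1)J.$$

The tail of $f$ lies outside $\mathcal C$. This is clear if it is low. If it is level, the branch is not rigid for Bob, hence not for Alice, and (5) applied to $\bar f$ shows that $z-z'$ differs at its ends. So $f$ enters $\mathcal C$, and removing it from the sum proves (6).

By (6), operation (c) finds an arc entering $\mathcal C$ with $\phi_e-\psi_e>J/K$. By (1), its tail is not low. If the tail is high, we have reached a goal. If it is level, it becomes the current node, and $\zeta-\zeta'$ increases by (5).

The move uses a bounded number of operations (a)–(d). This proves the proposition. ∎

## 6. On voltages of arbitrary magnitude

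We now take $X=Y=Z$ and write $d_w=p_w(x)-p_w(y)$. By Lemma 4, we must derive $\{d_o>0\}$ from the comparisons $\{d_w>0\}$ at the inputs. On a voltage grid, Proposition 6 increases a difference $d_w$ by one grid step. Sections 6.1 and 6.2 provide grids on which polynomially many steps suffice, and Section 6.3 completes the proof.

### 6.1 Grid equilibria

The following proximity lemma is of the type introduced in [14]. It is proved in Appendix C.

**Lemma 10.** *Fix $x$ and $\tau>0$. For all sufficiently small $\iota>0$ and either sign, there are potentials $P^\tau_w\in\tau\mathbb Z$ with $\|P^\tau-p(x)\|_\infty\le N\tau$, and a flow with net inflow $\pm\iota$ at every non-input node, respecting the capacities*
$$c_e=\frac{G_e(v_e(P^\tau)+\tau)-G_e(v_e(P^\tau))}{\tau}.$$

Alice uses the plus sign and Bob the minus sign. Only finitely many pairs $(x,\tau)$ will occur, so one value of $\iota$ serves for all.

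### 6.2 Private lists of voltage scales

For each node $w$, arrange the numbers $p_w(x)$, $x\in Z$, in a balanced binary search tree. Let $\mathcal A(x)$ be the set of distances from $p_w(x)$ to itself and to its ancestors, over all $w$. Then $|\mathcal A(x)|\le NH$. The lowest common ancestor of two values lies between them, so
$$d_w\ge0\quad\Longrightarrow\quad d_w=r+r'\ \text{ with }r\in\mathcal A(x),\ r'\in\mathcal A(y).\tag{7}$$

Let $D$ be minimal with $2^D\ge|Z|NH+1$, and put
$$L=2(D+1)(NH+2),\qquad\Lambda=(15NL)^2.$$
Both numbers are polynomial. For $r>0$, let $\sigma(r)$ be the largest power of two not exceeding $r/\Lambda$. Choose powers of two $\sigma_0<\dots<\sigma_{2^D}$ that include $\sigma(r)$ for every positive $r\in\bigcup_x\mathcal A(x)$. Take $30NL\sigma_0$ below every positive value of $d_o$, and $\sigma_{2^D}$ above every value of every $d_w$.

The *voltage list* of $x$ is formed as follows. Start with the indices $0$ and $2^D$ and those of the $\sigma(r)$ for positive $r\in\mathcal A(x)$. Add their roundings up and down to multiples of $2^h$, for all $h\le D$. The list consists of the corresponding $\sigma_i$ and has at most $L$ entries.

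**Lemma 11.** *If $\alpha<\alpha^+$ are consecutive in the voltage list of $x$, then their indices are $i$ and $i+2^h$ for some $h$ with $2^h\mid i$. Moreover, every $r\in\mathcal A(x)$ with $r<\Lambda\alpha^+$ satisfies $r\le2\Lambda\alpha$.*

*Proof.* The set of indices is closed under the roundings. Let $2^h$ be the largest power of two dividing both indices. If their difference exceeded $2^h$, then rounding one of them to a multiple of $2^{h+1}$ would give an index strictly between them. For the second statement, $2\Lambda\alpha<r<\Lambda\alpha^+$ would imply $\alpha<\sigma(r)<\alpha^+$. ∎

### 6.3 Proof of Theorem 1

Let $\alpha$ be the $k$-th entry of Alice's voltage list and $\beta$ the $l$-th entry of Bob's. For inputs where these exist, define the comparison
$$E_{k,l}(v)=\{d_v\ge\gamma_{k+l}(\alpha+\beta)\},\qquad\gamma_j=5N(3L-j).$$
Then $\{d_o>0\}\subseteq E_{1,1}(o)$. For a pair in $E_{k,l}(v)$, neither $\alpha$ nor $\beta$ is a last entry, so the successors $\alpha^+$ and $\beta^+$ exist. It suffices to derive each $E_{k,l}(v)$, in polynomial length, from the input goals and the comparisons with larger $k+l$.

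Put $\gamma=\gamma_{k+l+1}+1$. Since $\Lambda\ge\gamma(\gamma-1)$, any pair with
$$d_w\ge\gamma(\alpha+\beta)\quad\text{and}\quad d_w\ge\Lambda\min(\alpha^+,\beta^+)$$
lies in $E_{k+1,l}(w)\cup E_{k,l+1}(w)$. So whenever $d_w\ge\gamma(\alpha+\beta)$, two tests either finish the task or establish that
$$\alpha,\ \beta\ \le\ d_w\ <\ \Lambda\min(\alpha^+,\beta^+).\tag{8}$$

**A common grid.** The players announce the exponents $h$ and $h'$ given by Lemma 11 for $\alpha$ and $\beta$. By symmetry, assume $h\ge h'$. Let $i$ and $j$ be the indices of $\alpha$ and $\beta$. Successive $\sigma$'s differ by a factor of at least two, so (8) implies
$$|i-j|<2^h+\log_2\Lambda.$$

Alice announces $i/2^h$ modulo $\Lambda$. At most one multiple of $2^h$ is compatible with this announcement and the last inequality. Bob lets $\tau$ be the $\sigma$ with that index, or $\sigma_0$ if there is none. We fix the rectangle given by these announcements. On it, (8) implies $\tau=\alpha$.

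**Labels.** Bob forms numbers $\theta_1<\theta_2<\cdots$. The first is the least multiple of $\tau$ that is at least $\gamma\beta$. The others are all larger multiples of $\tau$ within distance $3\Lambda\tau$ of $\mathcal A(y)$. There are polynomially many. For those $y$ for which $\theta_t$ exists, define
$$a_w=\bigl(P_w^\alpha(x)-(N+\gamma)\alpha,\ \alpha\bigr),\qquad b_w^t=\bigl(P_w^\tau(y)+N\tau+\theta_t,\ \tau\bigr).$$
Whether or not $\tau=\alpha$, Lemma 10 gives
$$a_w\ge b_w^t\quad\Longrightarrow\quad d_w\ge\gamma(\alpha+\beta).\tag{9}$$
In particular, at an input node the comparison $\{a_w\ge b_w^t\}$ lies in an input goal.

These labels and the capacities of Lemma 10 satisfy (1). Indeed, if the head of an arc is level, the two grids coincide. The two grid voltages over the arc are then equal if its tail is level. If its tail is low, Alice's voltage is smaller by at least $\tau$, and convexity of $G_e$ gives the required inequality. Proposition 6 therefore derives $\{a_v\ge b_v^t\}$ from the input goals and the comparisons $\{a_w>b_w^t\}$.

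**Starting.** For a pair in $E_{k,l}(v)$ satisfying (8) at $v$, we have $\tau=\alpha$. The first coordinate of $a_v$ exceeds that of $b_v^1$ by at least
$$(\gamma_{k+l}-\gamma)\alpha-(4N+1)\alpha=(N-2)\alpha\ge0.$$
Thus $a_v\ge b_v^1$.

**Continuing.** Suppose $a_w>b_w^t$. By (9) we may assume (8), so $\tau=\alpha$. The number
$$\theta=P_w^\tau(x)-P_w^\tau(y)-(2N+\gamma)\tau$$
is a multiple of $\tau$ exceeding $\theta_t$. Write $d_w=r+r'$ as in (7). By (8) and Lemma 11, $r\le2\Lambda\tau$. Hence
$$|\theta-r'|\le(2\Lambda+4N+\gamma)\tau\le3\Lambda\tau.$$
So $\theta$ is one of Bob's numbers, which shows that $\theta\ge\theta_{t+1}$ and $a_w\ge b_w^{t+1}$.

The index $t$ can increase only polynomially many times. Lemma 5 and Proposition 6 thus give the required derivation, and Lemma 4 completes the proof. ∎

## 7. Realization of circuits and proof of Theorem 3

We first note that networks approximate any feedforward arrangement of gates
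$$(u,v)\mapsto v+t(u-v),\qquad t\text{ nondecreasing and 1-Lipschitz},\tag{10}$$
arbitrarily well on a finite set, with one node per gate.

Start by joining the inputs with linear resistors. For each gate, approximate $t$ by a smooth function whose derivative stays in a compact subinterval of $(0,1)$. Join a new node to $v$ by a unit resistor, and to $u$ by the characteristic $g$ defined by $g(s-t(s))=t(s)$. Current balance at the new node gives (10).

As in the scaling argument of [1], multiply both new co-contents by a factor tending to zero. This preserves (10). By strict convexity and coercivity, the earlier potentials tend to their previous values.

Minima and weighted averages have the form (10). With $n-1$ gates we form $r=\min_i x_i$, which vanishes on $Z=\{0,1\}^n\setminus\{\mathbf 1\}$. Call a function on $Z$ *represented* if some input or gate is an increasing affine function of it. A weighted average represents the sum of two represented functions. A gate (10) with $v=r$ represents any nondecreasing function of a represented function, after scaling that function down to make $t$ 1-Lipschitz.

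Hrubeš and Pudlák [7] proved that a monotone real circuit with $s$ gates computing a Boolean function $T$ of $n$ variables can be replaced by one with $O(ns)$ additions and unary nondecreasing gates. Hence $T$ is represented with $O(ns)$ gates. The last gate separates $T$ on $Z$. It also classifies $\mathbf 1$ correctly, since its value there exceeds its value at $0$ by one. Separation consists of finitely many strict inequalities, so it survives the approximation. ∎

## 8. Conclusions and discussion

For classification by a single output potential, monotone resistive networks and monotone real circuits are equivalent up to polynomials. The approximation theorem of [1] consequently has no polynomial-size version, even for polynomial-time targets. The obstruction applies at every value of the trainable parameters, so it does not depend on the learning rule.

The single-output readout is a real restriction. Suppose one input is grounded, and let $h=\sum_i2^ix_i$. For any Boolean function $T$, both $h+T/2$ and $h+1/4$ are nondecreasing functions of $h$. By the construction of Section 7, $O(n)$ nodes approximate them up to a common small factor. The sign of the *difference* of two outputs can therefore give any Boolean function. Inverted inputs and inverting amplifiers are likewise outside Theorem 2.

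Theorem 1 is an existence result. Its gates may have long descriptions, and its exponent is large and has not been optimized. A gap also remains between the lower bound $2^{n^{1/6-o(1)}}$ and the general upper bound $2^{O(n)}$. By Theorems 1 and 3, narrowing this gap for a given Boolean function is the same problem as narrowing it for monotone real circuits.

## Appendix A. Preliminaries on flows

Identify all input nodes. We use two standard facts [18].

First, the difference of two flows with the same net inflows is a sum of simple cycles, each following arcs on which the difference is positive. The number of cycles is at most the number of branches and return arcs. Any part of this sum can be added to the one flow, or subtracted from the other, without violating capacities.

Second, at a minimizer, every cycle along which flow can be pushed has nonnegative total marginal cost. Let $z_w$ be the least marginal cost of a walk starting at $w$, possibly empty, along which flow can be pushed. These numbers satisfy (2). They lie between $0$ and $-N$ times the largest absolute marginal cost. For the leader, $\lambda_w<J$ also gives $z_w-z_u\le-K^3$. Subtracting $z_u$ yields (3).

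## Appendix B. Proofs of Lemmas 7–9

*Proof of Lemma 7.* Depths are nonnegative convex functions of the flow. Evaluating the cost at the midpoint of a feasible flow and the minimizer gives
$$\min\Psi^R\le\tfrac12(\Psi^R+\min\Psi^R)-\tfrac R8\|\delta^R-\bar\delta^R\|_2^2.$$
This is the first claim. The second follows from the definition of depth.

Suppose $\bar\delta_e^R>0$ and $m_e>KR$. Compare the minimizer with a feasible flow having residual $m_e$ on $e$. Their difference contains a cycle through $\bar e$ of weight greater than $R$. At the minimizer, every arc of this cycle has residual greater than $R$, hence depth zero and marginal cost at most zero. The marginal cost on $\bar e$ is negative. This contradicts optimality. ∎

*Proof of Lemma 8.* For part 1, let $i$ be the working flow and let $i^*$ minimize $\Psi^{\Gamma R}$ over the feasible flows. We have $0\le\Psi^R\le BR$ and $K^3NJ\le R$. Therefore
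$$\Psi^{\Gamma R}(i)\le\Psi^{\Gamma R}(i^*)+(B+1)R/\rho.$$
Remove from $i$ the cycles of $i-i^*$ that use return arcs. This gives a feasible flow $i'$ within $NJ$ of $i$ on every arc, with $\Psi^{\Gamma R}(i')-\Psi^{\Gamma R}(i^*)\le K^8R$. By Lemma 7, its depths are within $2K^{-11}$ of $\bar\delta^{\Gamma R}$. The depths of $i$ and $i'$ differ by at most $NJ/(\Gamma R)$, which proves part 1.

For part 2, let $i^*$ minimize $\Psi^R$. Consider a cycle of $i-i^*$ without return arcs. Optimality of the two flows gives, on summing over the cycle,
$$\sum V_e^R(i^*)\ge0\ge\sum\bigl(V_e^R(i)+\rho V_e^{\Gamma R}(i)\bigr).$$
The differences $V_e^R(i)-V_e^R(i^*)$ on the cycle are nonnegative, so each is at most $N\rho\le K^{-6}$. Each bounds the change of both depths on its branch.

The follower has no return arcs, so his claim follows. If the leader's depth on an arc entering $u$ increases, that arc lies on a simple cycle of $i-i^*$. This cycle enters $u$ only once, so it contains no return arc. ∎

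*Proof of Lemma 9.* Choose the coordinates of the seed independently and uniformly. Fix a working problem, an arc $e$, and all coordinates except $\xi_e$. We count the values of $\xi_e$ for which
$$0<\delta_e^{\Gamma R}<\kappa\quad\text{and}\quad\delta_{\bar e}^{\Gamma R}<\kappa.$$

If both depths are positive, their sum is $\xi_e+\xi_{\bar e}-(c_e+c_{\bar e})/(\Gamma R)$. This lies in $(0,2\kappa)$ for at most two values of $\xi_e$.

Now take two such values with $\delta_{\bar e}^{\Gamma R}=0$, and suppose they differ by more than $(K+1)\kappa$. Let $i$ and $i'$ be the working flows for the smaller and the larger value. Then $i'_{\bar e}-i_{\bar e}>K\kappa\Gamma R$, so $i'-i$ contains a cycle through $\bar e$ of weight greater than $\kappa\Gamma R$. This weight exceeds $J$, so the cycle uses no return arc in either direction.

In both problems $Q_{\bar e}\in(-\rho\kappa,0)$. Summing over the *other* arcs of the cycle, optimality gives
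$$\sum Q(i)>0,\qquad\sum Q(i')<\rho\kappa.$$
Some other arc thus has $Q(i)>0$, and hence positive depth at scale $\Gamma R$. Its marginal cost increases by more than $\rho\kappa$ from $i$ to $i'$. The remaining marginal costs do not decrease, which is a contradiction.

So at most $K+4$ values are counted, out of at least $1/(2\kappa)$. There are at most $K$ arcs and $(N+1)K$ working problems. A seed is therefore good for a given input with probability at least $3/4$.

By Hoeffding's inequality, the probability that at most half of $8H$ independent seeds are good is at most $e^{-H}$. A union bound over at most $2^H$ inputs completes the proof. ∎

## Appendix C. Proof of Lemma 10

Round the inputs down to $\tau\mathbb Z$, and replace each $G_e$ by its piecewise linear interpolant on $\tau\mathbb Z$. Add $\pm\iota$ times the sum of the non-input potentials to the total co-content. For small $\iota$, the resulting convex function is coercive.

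It has a minimizer $P$ on the grid. Indeed, given any minimizer $\tilde P$, round it to $\tau\lfloor\tilde P/\tau+s\mathbf 1\rfloor$ with $s$ uniform in $[0,1)$. This preserves the expected value of every term. The optimality conditions at $P$ give a flow with $-c_{\bar e}\le i_e\le c_e$ and the required net inflows.

At the inputs, $P_w-p_w(x)\in(-\tau,0]$. Suppose some coordinate of $P-p(x)$ exceeds $N\tau$. Then the sorted coordinates have a gap longer than $\tau$ above all input coordinates. Let $W$ be the set of nodes above this gap.

Every arc leaving $W$ has $v_e(P)-\tau>v_e(p(x))$. Writing $v=v_e(p(x))$, we obtain
$$i_e\ge\frac{G_e(v+\tau)-G_e(v)}\tau>G_e'(v),$$
where the last difference does not depend on $\iota$. There is at least one such arc, and the equilibrium currents leaving $W$ sum to zero. The flow leaving $W$ is therefore bounded below by a positive constant. It is also at most $N\iota$, which is impossible for small $\iota$.

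A coordinate below $-N\tau$ is excluded in the same way, using the arcs entering the set of nodes below a gap. ∎
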